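# A short proof of asymptotic normality for semiparametric dimension reduction estimation of a mean response

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Hu, Follmann and Qin estimate the mean of a response that is missing at random by averaging an inverse probability weighted local linear regression on a scalar working index. We give a short proof of their asymptotic normality theorem, in corrected form. It rests on one identity, a rearrangement of the normal equation for the intercept, which gives the bias when applied to the population and the limit distribution when applied to the sample. The index is fixed, and the selection probability is known and bounded away from zero. We assume a bounded symmetric kernel with finite second moment, an index density of bounded variation that is bounded away from zero on its support, a twice continuously differentiable regression function and a response with finite variance. The published statement needs two corrections: its variance omits a covariance term, and the bandwidth $h\to0$ must in general satisfy $nh^2\to\infty$. An example shows that the statement fails without either correction. Double robustness follows from the same bounds.

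*Some key words:* Asymptotic normality; Double robustness; Inverse probability weighting; Local linear regression; Missing at random; Normal equation.

## 1. INTRODUCTION

An average of nonparametric fitted values can converge at rate $n^{-1/2}$ although each fitted value converges more slowly. Proofs of this tend to be laborious, because the fitted values share their data and each has a random denominator.

We study such an average for a missing data problem. Let $O_i=(X_i,Y_i,\delta_i)$ $(i=1,\dots,n)$ be independent copies of $O=(X,Y,\delta)$. The covariate $X$ is recorded for every subject, and the response $Y$ only when $\delta=1$. The target is $\theta=E(Y)$, and
$$
\operatorname{pr}(\delta=1\mid X,Y)=\pi(X). \tag{1}
$$
Hu et al. (2010) reduce $X$ to a scalar working index $S=S(X)$, estimate $m(s)=E(Y\mid S=s)$ by local linear regression with weights $\delta/\pi(X)$, and average the fitted values. Their main result, Theorem 1, states that this estimator is asymptotically normal for any index, and gives its bias and variance. They first derive a pointwise limit theorem for the fit from the quadratic approximation of Fan et al. (1995). They then project the average onto the complete cases and replace the random denominators by their limits.

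Related estimators have a long history. Cheng (1994) treats unweighted kernel regression, Heckman et al. (1998) local polynomial matching, and Ding et al. (2025) kernel matching on the propensity score. The standard method, set out by Newey & McFadden (1994, §8), linearizes the fit, controls the remainder by uniform convergence rates and applies a projection theorem to the resulting double sum.

Two more algebraic lines of work are closest to ours. Robins et al. (2007) use normal equations to explain the double robustness of regression estimators, and Han & Ding (2026) combine them with centring at the population fit to analyse least squares series imputation. Lin & Han (2022) analyse regression-adjusted imputation through the column sums of the smoothing matrix. We borrow these ideas, but the results do not cover the present estimator. A local fit is not a global projection, there is no regression adjustment, and for an arbitrary index the residual $Y-m(S)$ can be correlated with the weight $\delta/\pi(X)$ among the complete cases.

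In this paper, we linearize using only the intercept equation, divided by the density of $S$. The density then cancels on averaging, and the error is an exact product of two small factors. The inverse of the local design matrix has to be bounded but is never expanded. The proof needs no pointwise limit theorem, uniform convergence rate for the sample fit, equivalent kernel or $U$-statistic projection. Apart from elementary moment calculations, its probabilistic tools are Bernstein's inequality and the classical central limit theorem.

The published theorem is not true exactly as stated. Section 3 gives the corrected statement with explicit regularity conditions, and §4 explains the changes.

## 2. THE ESTIMATOR AND ITS INTERCEPT EQUATION

Write $W=\delta/\pi(X)$ and $\varepsilon=Y-m(S)$. By (1),
$$
E(W\mid S)=1,\qquad E(W\varepsilon\mid S)=0. \tag{2}
$$
For a kernel $K$ and a nonrandom bandwidth $h=h_n$, let $K_h(t)=h^{-1}K(t/h)$. Put $e=(1,0)^\top$, $z(u)=(1,u)^\top$ and
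$$
k_s=WK_h(S-s),\qquad Z_s=z\{(S-s)/h\}.
$$
Let $P_n$ denote the average over $O_1,\dots,O_n$ with $s$ held fixed. The sample and population local linear coefficients $\hat\alpha(s)$ and $\alpha(s)$ solve
$$
P_n[k_sZ_s\{Y-Z_s^\top\hat\alpha(s)\}]=0,\qquad E[k_sZ_s\{Y-Z_s^\top\alpha(s)\}]=0. \tag{3}
$$
Their design matrices are $\hat\Gamma(s)=P_n(k_sZ_sZ_s^\top)$ and $\Gamma(s)=E(k_sZ_sZ_s^\top)$, and their intercepts are $\hat m(s)=e^\top\hat\alpha(s)$ and $m_h(s)=e^\top\alpha(s)$. The estimator of Hu et al. (2010) is
$$
\hat\theta=n^{-1}\sum_{i=1}^n\hat m(S_i).
$$
It may be given any value when some $\hat\Gamma(S_i)$ is singular.

Let $f$ be the density of $S$. Let $Q$ stand for either $P_n$ or $E$, and $\alpha_Q$ for the corresponding solution of (3). The first coordinate of (3) says that $Q\{k_s(Y-Z_s^\top a)\}=Q(k_sZ_s)^\top(\alpha_Q-a)$ for every $a\in\mathbb R^2$. Equivalently,
$$
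f(s)\,e^\top(\alpha_Q-a)=Q\{k_s(Y-Z_s^\top a)\}+\{f(s)e-Q(k_sZ_s)\}^\top(\alpha_Q-a). \tag{4}
$$
We use (4) twice. With $Q=E$ and $a$ the coefficients of the tangent line to $m$, it gives the bias. With $Q=P_n$ and $a=\alpha(s)$, it gives the limit distribution. In each case the first term on the right supplies the answer and the product is a remainder.

## 3. ASYMPTOTIC PROPERTIES

We work under four conditions.

*Condition 1.* The kernel $K$ is a bounded, even probability density, and $\gamma_K=\int u^2K(u)\,du$ is finite.

*Condition 2.* For some constant $\pi_0>0$, $\pi(X)\geq\pi_0$ almost surely.

*Condition 3.* The density $f$ has bounded variation. It is bounded away from zero on a finite union $I$ of nondegenerate compact intervals and vanishes elsewhere.

*Condition 4.* The moment $E(Y^2)$ is finite, and $m$ is twice continuously differentiable on $I$.

Our first result shows that the fit exists and identifies its bias.

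**LEMMA 1.** *Suppose that Conditions 1–4 hold, $h\to0$ and $nh/\log n\to\infty$.*

(i) *There is $\lambda>0$ such that, for large $n$, the least eigenvalue of $\Gamma(s)$ is at least $\lambda$ for all $s\in I$. With probability tending to one, the same bound holds for all of $\hat\Gamma(S_1),\dots,\hat\Gamma(S_n)$.*

(ii) *Uniformly on $I$, $\alpha(s)=\{m(s),hm'(s)\}^\top+o(h)$.*

(iii) *The nonrandom quantity $\mathcal B_h=h^{-2}[E\{m_h(S)\}-\theta]$ satisfies*
$$
\mathcal B_h=\tfrac12\gamma_KE\{m''(S)\}+o(1).
$$

The main result follows. It does not require the index to capture $E(Y\mid X)$, and it does not require undersmoothing.

**THEOREM 1.** *Suppose that Conditions 1–4 hold, $h\to0$ and $nh/\log n\to\infty$. Then*
$$
\hat\theta-\theta-h^2\mathcal B_h=\frac1n\sum_{i=1}^n\left[m(S_i)-\theta+\frac{\delta_i\{Y_i-m(S_i)\}}{\pi(X_i)}\right]+o_p(n^{-1/2})+O_p\{(nh)^{-1}\}. \tag{5}
$$
*In particular, if $h\to0$ and $nh^2\to\infty$, then $n^{1/2}(\hat\theta-\theta-h^2\mathcal B_h)$ converges in distribution to $N(0,\sigma^2)$, where*
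$$
\sigma^2=\operatorname{var}\{m(S)\}+E\left[\frac{\{Y-m(S)\}^2}{\pi(X)}\right]. \tag{6}
$$

Both results are proved in the Appendix.

*Remark 1.* Hu et al. (2010) reach the same leading sum as in (5), but give its variance as $\operatorname{var}\{m(S)\}+E\{\operatorname{var}(Y\mid S)/\pi(X)\}$. The variance (6) equals their expression plus
$$
E[\operatorname{cov}\{\varepsilon^2,\pi(X)^{-1}\mid S\}].
$$
The two agree if either $\pi(X)$ or $E(\varepsilon^2\mid X)$ is a function of $S$, but not in general.

Their variance also includes a term $(nh)^{-1}\mathcal V$, where $\mathcal V=E[\operatorname{var}(Y\mid S)/\{f(S)\pi(X)\}]\int K^2+o(1)$. This term tends to zero. Hence, when $\sigma^2>0$, the statistic in Theorem 1 divided by $\{\sigma^2+(nh)^{-1}\mathcal V\}^{1/2}$ is asymptotically standard normal, which is the form of their assertion. We make no claim about a second-order expansion of the finite-sample variance.

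*Remark 2.* Hu et al. (2010) call $S$ an atom of $E(Y\mid X)$ if $E(Y\mid X)$ is a function of $S$. In that case (6) becomes $\operatorname{var}\{E(Y\mid X)\}+E\{\operatorname{var}(Y\mid X)/\pi(X)\}$, the semiparametric efficiency bound (Robins et al., 1994; Hahn, 1998). Their recommended bandwidth, of order $n^{-2/5}$, satisfies $nh^2\to\infty$ and $n^{1/2}h^2\to0$. Their efficiency conclusion therefore holds under Conditions 1–4.

The same bounds give their second theorem, on double robustness, for the local linear fit.

**THEOREM 2.** *Suppose that Conditions 1–4 hold, $h\to0$ and $nh/\log n\to\infty$. Let $\hat\theta$ be computed with $\hat w$ in place of $\pi$, where $\max_i|\hat w(X_i)-w(X_i)|=o_p(1)$ for a fixed function $w\leq1$ with a positive lower bound. If $w=\pi$, or if $S$ is an atom of $E(Y\mid X)$, then $\hat\theta\to\theta$ in probability.*

*Proof of Theorem 2.* First let $\hat w=w$, and redefine $W=\delta/w(X)$. In both cases,
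$$
E(W\varepsilon\mid S)=E\{\pi(X)w(X)^{-1}E(\varepsilon\mid X)\mid S\}=0.
$$
Also $W$ is bounded, and $g(s)=f(s)E(W\mid S=s)$ lies between two positive constants on $I$. The proofs of Lemma 1(i)–(ii) therefore apply with $g$ replacing $f$ in the integrals, and the bound (A6) for $U(s)=P_n[k_sZ_s\{Y-Z_s^\top\alpha(s)\}]$ is unchanged. With probability tending to one,
$$
|\hat\theta-P_nm(S)|\leq\sup_I|m_h-m|+\frac1{\lambda n}\sum_{i=1}^n|U(S_i)|=o_p(1),
$$
and $P_nm(S)\to\theta$ in probability.

Using $\hat w$ multiplies each weight by a factor in $[1-b_n,1+b_n]$, where $b_n=o_p(1)$. The eigenvalue bound becomes $(1-b_n)\lambda$, and $U(s)$ changes by at most $b_nP_n\{k_s|Z_s|\,|Y-Z_s^\top\alpha(s)|\}$. By (A3), the coefficient of $b_n$ at $s=S_i$ has bounded expectation. The conclusion is thus unchanged. $\square$

## 4. REMARKS ON THE PUBLISHED STATEMENT

One example accounts for both corrections. Let $X=(S,V)$ be uniform on the unit square, and take
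$$
Y=V-\tfrac12,\qquad \pi(X)=(1+V^2)^{-1},\qquad K(u)=\tfrac12\,1(|u|\leq1). \tag{7}
$$
This satisfies our conditions and those of Hu et al. (2010), with $m=0$ and $\theta=0$. Their variance formula gives $(1/12)(4/3)=1/9$. The limiting variance is in fact $E\{(V-\frac12)^2(1+V^2)\}=7/60$.

Their theorem lists no bandwidth condition, and the lemma preceding it assumes only $h\to0$ and $nh\to\infty$. That is not enough, even if $nh^2$ stays bounded away from zero.

**PROPOSITION 1.** *In example (7) with $h=n^{-1/2}$, the sequence $n^{1/2}(\hat\theta-\theta)$ is tight, and each of its subsequential limit distributions has mean $-1/12$.*

Since $n^{1/2}h^2\to0$ here, no centring of order $h^2$ gives a limit with mean zero. Thus the last term of (5) cannot be removed. Biases of order $(nh)^{-1}$ are familiar in kernel-based semiparametric estimation; see Cattaneo & Jansson (2018).

Hu et al. (2010) also use a positive lower bound on $f$, which they infer from a lower bound on the density of $X$ and a nonvanishing gradient of the index. We assume it directly because that inference fails. Let $S$ be the sum of the coordinates of a uniform point in $[0,1]^3$, so that $\operatorname{pr}(S\leq s)=s^3/6$ for $0\leq s\leq1$. The gap between the two smallest $S_i$, multiplied by $n^{1/3}$, converges in distribution to a positive variable. Take $\pi=1/2$, $h=n^{-2/5}$ and the kernel in (7). With probability tending to $1/2$, the window at the smallest $S_i$ contains no observed response, so (3) does not determine the estimator.

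Our other additions make smoothness requirements explicit. Their proof expands $m$ to second order and approximates $f(s+hu)$ by $f(s)$ with error $O(h)$; bounded variation holds whenever $f$ is Lipschitz on $I$. Boundedness of $K$ is slightly stronger than the finiteness of $\int(1+u^2)K^2(u)\,du$, which their proof uses.

## 5. CONCLUSION

Under Conditions 1–4, the intercept equation yields both the bias and the limit distribution of $\hat\theta$ for every fixed working index and every bandwidth with $h\to0$ and $nh^2\to\infty$. The limit distribution has been derived for known $\pi$, as in Theorem 1 of Hu et al. (2010). We have not examined their separate claims about the limit distribution when the index or the selection probability is estimated.

## APPENDIX

### *Proofs*

Throughout, $|\cdot|$ is the Euclidean norm, and $C$ is a positive constant that may change between appearances but does not depend on $n$ or $s$. We take $s\in I$, and $n$ so large that $h\leq1\leq nh$. We extend $m$ to a twice continuously differentiable function on $\mathbb R$ with compact support. Bounded variation implies that $f$ is bounded, is continuous almost everywhere and satisfies $\int|f(s+t)-f(s)|\,ds\leq C|t|$.

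Bernstein's inequality states that independent centred variables $\xi_j$, with $|\xi_j|\leq b$ and total variance at most $v$, satisfy
$$
\operatorname{pr}\Big(\Big|\sum_j\xi_j\Big|>t\Big)\leq2\exp\{-t^2/(2v+2bt/3)\}\qquad(t>0).
$$

*Proof of Lemma 1.* (i) This is a standard argument; compare Audibert & Tsybakov (2007). Choose $M$ with $\int_0^MK>0$. Discarding observations with $|S-s|>Mh$ can only decrease either design matrix. For small $h$, $I$ contains $[s,s+Mh]$ or $[s-Mh,s]$. The truncated population matrix $\int_{-M}^MK(u)z(u)z(u)^\top f(s+hu)\,du$ therefore dominates $\inf_If$ times one of the positive definite matrices $\int_0^MKzz^\top$ and $\int_{-M}^0Kzz^\top$. Its least eigenvalue is thus at least some constant $2\lambda>0$.

For $\hat\Gamma(S_i)$, condition on $S_i$ and discard observation $i$ as well. The mean of the remaining matrix has least eigenvalue at least $3\lambda/2$ when $n\geq4$. Each entry is a sum of independent terms bounded by $C/(nh)$, with total variance at most $C/(nh)$. By Bernstein's inequality, all entries are within $\lambda/4$ of their means, for all $i$, except with probability at most $6n\exp(-nh/C)\to0$. Such deviations change an eigenvalue by at most $\lambda/2$.

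(ii) Put $a=\{m(s),hm'(s)\}^\top$ and $\rho=m(s+hu)-m(s)-hu\,m'(s)$, so that $|\rho|\leq C\min(h^2u^2,h|u|)$. By (2) and (3),
$$
\Gamma(s)\{\alpha(s)-a\}=\int K(u)z(u)\,\rho\,f(s+hu)\,du.
$$
Part (i) and dominated convergence give
$$
|\alpha(s)-a|\leq Ch\int K(u)(1+|u|)\min(hu^2,|u|)\,du=o(h).
$$

(iii) Since $\int Kz=e$,
$$
\bar D(s):=f(s)e-E(k_sZ_s)=\int K(u)z(u)\{f(s)-f(s+hu)\}\,du.
$$
Hence
$$
|\bar D|\leq C,\qquad \bar D\to0\ \text{almost everywhere},\qquad \int_I|\bar D|\leq Ch. \tag{A1}
$$
Take $Q=E$ in (4), with $a$ as in part (ii), and integrate over $I$:
$$
E\{m_h(S)\}-\theta=\int_I\int K(u)\,\rho\,f(s+hu)\,du\,ds+\int_I\bar D(s)^\top\{\alpha(s)-a\}\,ds.
$$
The last term is $o(h^2)$ by (A1) and part (ii). In the double integral, $\rho/h^2$ tends to $m''(s)u^2/2$ and is bounded in absolute value by $Cu^2$. Dominated convergence completes the proof. $\square$

*Proof of Theorem 1.* Put $\eta_s=m(S)-Z_s^\top\alpha(s)$, so that the residual from the population fit is $\varepsilon+\eta_s$. Define
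$$
\begin{aligned}
c(s)&=P_n\{K_h(S-s)/f(S)\}, & G(s)&=P_n(k_s\eta_s),\\
D(s)&=f(s)e-P_n(k_sZ_s), & U(s)&=P_n\{k_sZ_s(\varepsilon+\eta_s)\}.
\end{aligned}
$$
On the event in Lemma 1(i), $\hat\alpha-\alpha=\hat\Gamma^{-1}U$ at every $S_i$. Take $Q=P_n$ and $a=\alpha(s)$ in (4), divide by $f(s)$ and average over $s=S_1,\dots,S_n$. Interchanging the two sums in the term containing $\varepsilon$, and using the symmetry of $K$, gives
$$
\hat\theta-P_nm_h(S)=\frac1n\sum_{j=1}^nc(S_j)W_j\varepsilon_j+\frac1n\sum_{i=1}^n\frac{G(S_i)}{f(S_i)}+\frac1n\sum_{i=1}^n\frac{(D^\top\hat\Gamma^{-1}U)(S_i)}{f(S_i)}. \tag{A2}
$$
Call the three terms $T_1$, $T_2$ and $T_3$. By Lemma 1(ii), the Lipschitz continuity of $m$ and the boundedness of $I$,
$$
|\eta_s|\leq Ch|Z_s|\leq C. \tag{A3}
$$

All three terms are controlled by the formula for the variance of a sample mean. If $\psi_n(s)=P_n\psi(s,O)$ and $\bar\psi(s)=E\{\psi(s,O)\}$, separating observation 1 from the others gives
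$$
E\{|\psi_n(S_1)-\bar\psi(S_1)|^2\mid O_1\}\leq\frac{E\{|\psi(S_1,O_2)|^2\mid O_1\}}n+\frac{|\psi(S_1,O_1)-\bar\psi(S_1)|^2}{n^2}. \tag{A4}
$$
In applying this, we use $W\leq C$, $K_h^2\leq CK_h/h$ and $E\{K_h(S-s)|Z_s|^2\}\leq C$. In the last term, $Z_s=e$.

*The term $T_1$.* The mean of $c(s)$ is $\kappa(s)=\int_IK_h(t-s)\,dt$, which lies in $[0,1]$ and tends to 1 in the interior of $I$. For $c$, the right side of (A4) is at most $C/(nh)$. Given $S_1,\dots,S_n$, the $c(S_j)$ are fixed, and the $W_j\varepsilon_j$ are independent and centred by (2). Therefore
$$
nE\{T_1-P_n(W\varepsilon)\}^2=E[\{c(S_1)-1\}^2W_1^2\varepsilon_1^2]\leq CE\big(\varepsilon^2[(nh)^{-1}+\{1-\kappa(S)\}^2]\big)\to0.
$$

*The term $T_2$.* By (2) and (3), $E(k_s\eta_s)=0$. By (A3), $E(k_s^2\eta_s^2)\leq Ch$, and $|k_s\eta_s|\leq C$ when $s=S$. Thus (A4) gives $E\{G(S_1)^2\}\leq Ch/n$, and
$$
E|T_2|\leq C(h/n)^{1/2}=o(n^{-1/2}).
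$$

*The term $T_3$.* Let $q(s)=f(s)E(1+\varepsilon^2\mid S=s)$, taken to be zero outside $I$, and put
$$
v_h(s)=q(s)+\int K(u)(1+u^2)q(s+hu)\,du.
$$
As $q$ is integrable, $v_h$ converges in $L^1$ by continuity of translation. Applying (A4) to $k_sZ_s$, and to the centred variable $k_sZ_s(\varepsilon+\eta_s)$ with $|\eta_s|\leq C$, gives
$$
E\{|D(S_1)-\bar D(S_1)|^2\mid S_1\}\leq C/(nh), \tag{A5}
$$
$$
E\{|U(S_1)|^2\mid S_1\}\leq Cv_h(S_1)/(nh). \tag{A6}
$$
By the Cauchy–Schwarz inequality given $S_1$,
$$
E\{|D(S_1)|\,|U(S_1)|\}\leq\frac C{nh}+\frac C{(nh)^{1/2}}\int_I|\bar D|v_h^{1/2}.
$$
The square of the last integral is at most $\int_I|\bar D|\int_I|\bar D|v_h$. This is $O(h)\,o(1)$ by (A1) and the $L^1$ convergence of $v_h$. On the event in Lemma 1(i), $|T_3|\leq Cn^{-1}\sum_i|D(S_i)|\,|U(S_i)|$. Hence
$$
T_3=O_p\{(nh)^{-1}\}+o_p(n^{-1/2}).
$$

Finally, $P_n\{m_h(S)-m(S)\}$ has mean $h^2\mathcal B_h$ and, by Lemma 1(ii), variance $o(n^{-1})$. Substituting these results into (A2) proves (5).

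If $nh^2\to\infty$, then $nh/\log n\to\infty$ and $(nh)^{-1}=o(n^{-1/2})$. By (2), $m(S)-\theta$ and $W\varepsilon$ are centred and uncorrelated, and (1) gives $E(W^2\varepsilon^2)=E\{\varepsilon^2/\pi(X)\}$. The central limit theorem for independent and identically distributed variables now gives the stated limit. $\square$

*Proof of Proposition 1.* Here $f=1$ on $[0,1]$, $\alpha=0$, $\eta_s=0$ and $nh=n^{1/2}$. The preceding proof gives $\hat\theta=P_n(W\varepsilon)+T_3+o_p(n^{-1/2})$.

Let $J=[h,1-h]$. Since $v_h$ is bounded, (A5) and (A6) show that the points $S_i\notin J$ contribute $O_p\{h(nh)^{-1/2}\}=o_p(n^{-1/2})$ to $T_3$. On $J$, we have $\bar D=0$ and $\Gamma=\Lambda=\operatorname{diag}(1,1/3)$. Bernstein's inequality, as in Lemma 1(i), gives $\hat\Gamma(S_i)-\Lambda=o_p(1)$ uniformly over $S_i\in J$. Also $n^{-1}\sum_{S_i\in J}|D(S_i)|\,|U(S_i)|=O_p(n^{-1/2})$ by (A5) and (A6). Thus $T_3=T+o_p(n^{-1/2})$, where
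$$
T=n^{-1}\sum_{S_i\in J}D(S_i)^\top\Lambda^{-1}U(S_i).
$$

Condition on $S_1=s\in J$. The observations remain independent and every summand of $U(S_1)$ is centred, so only products involving the same observation contribute to the mean of $D^\top\Lambda^{-1}U$. Now
$$
E(W^2\varepsilon\mid S)=E\{(1+V^2)(V-\tfrac12)\}=\tfrac1{12},\qquad\int K^2(u)(1+3u^2)\,du=1.
$$
It follows that
$$
E\{D(S_1)^\top\Lambda^{-1}U(S_1)\mid S_1=s\}=-\frac{n-1}{12n^2h}+O\{(nh)^{-2}\},
$$
and so $n^{1/2}E(T)\to-1/12$.

Under the same conditioning, $D(S_1)$ and $U(S_1)$ are sums of independent terms bounded by $C/(nh)$, with total mean and total variance $O\{(nh)^{-1}\}$. Their fourth moments are therefore at most $C/(nh)^2$, which gives $E(T^2)\leq C/n$. The sequence $n^{1/2}\{P_n(W\varepsilon)+T\}$ is thus bounded in $L^2$, and its mean tends to $-1/12$. It is tight and uniformly integrable, so each subsequential limit has mean $-1/12$. It differs from $n^{1/2}(\hat\theta-\theta)$ by $o_p(1)$. $\square$
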